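# The Capacity of the Weakly Semi-Deterministic Cognitive Interference Channel with a Common Cognitive Message and Capacity to Within 0.322 Bits for the Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cognitive interference channel in which the primary receiver must decode both messages. Rini and Huppert found its capacity when the cognitive output is deterministic. We determine the capacity of a strictly larger class of finite-alphabet channels: those in which inputs with different primary symbols induce cognitive output laws that are identical or have disjoint supports. The primary output is arbitrary.

For the scalar complex Gaussian channel, capacity is already known when the gain $b$ from the cognitive transmitter to the primary receiver is at most one. For $b\ge1$ we derive a new outer bound and achieve it to within $\log_2(5/4)<0.322$ bits/s/Hz per user, and also to within a factor $16/9$. The earlier guarantees were one bit and a factor two. At cognitive rate $R_1$, the bound can also be met with no loss in $R_1$ and a loss of $O(R_12^{-R_1})$ in the primary rate as $R_1\to\infty$, uniformly in the gains and powers. The Gaussian results also hold for the classical cognitive interference channel with $b\ge1$.

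**Index Terms:** cognitive interference channel, binning, semi-deterministic channel, entropy power, approximate capacity.

## I. Introduction

In the cognitive interference channel (CIFC) [3], two transmitter/receiver pairs share a medium and the cognitive transmitter knows the primary message. Rini and Huppert [1] introduced the variant with a common cognitive message (CIFC-CCM), in which the primary receiver decodes both messages. They found the capacity of the semi-deterministic channel. They also approximated the Gaussian capacity to within 1.87 bits and a factor two.

The best published guarantees that we know for all Gaussian channels are one bit/s/Hz and a factor two. They are due to Rini, Tuninetti and Devroye [4] for the CIFC, and appear for the CIFC-CCM in [2], the extended version of [1]. Exact results are available in weak interference [6], [7] and in parts of the strong interference regime [4], [5], [8].

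The capacity results of [1], [2] rest on an outer bound with no auxiliary random variable. That bound does not charge the primary receiver for the structure a codebook needs in order to be decodable at a noisy cognitive receiver. The broadcast bounds of [2], [4] include this cost, but they let both transmitters carry the cognitive message. Our bounds include the cost and also use the independence of the primary codeword from the cognitive message.

*Paper organization and contributions*

- **Sec. II: we define the model** and fix coordinates for the Gaussian case.
- **Sec. III: we derive two outer bounds and evaluate a known inner bound.** The Gaussian outer bound follows a path of auxiliary outputs that all share the same dirty paper variable.
- **Sec. IV: we find the capacity of the weakly semi-deterministic channel.** This class contains the semi-deterministic channels of [1] and all discrete memoryless broadcast channels with degraded message sets [9].
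- **Sec. V: we approximate the Gaussian capacity for $b\ge1$** to within 0.322 bits, to within a gap that vanishes as $R_1$ grows, and to within a factor $16/9$.
- **Sec. VI: we summarize the results.**

## II. Channel Model

The messages $W_j\in[1:2^{NR_j}]$, $j=1,2$, are independent and uniform. The encoders send $X_1^N(W_1,W_2)$ and $X_2^N(W_2)$ over a memoryless channel $P_{Y_1,Y_2|X}$, where $X=(X_1,X_2)$. Receiver 1 decodes $W_1$ and receiver 2 decodes $(W_1,W_2)$. The capacity region is the closure of the set of rate pairs attainable with vanishing average error probability.

Rates are nonnegative and $\log$ has base 2. We write $\epsilon_N$ for the vanishing term in Fano's inequality and $^*$ for the conjugate transpose.

The Gaussian CIFC-CCM is
$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,\tag{1}$$
with $a\in\mathbb C$, $b\ge0$, $Z_j\sim\mathcal N_{\mathbb C}(0,1)$ and $\frac1N\sum_i\mathbb E|X_{j,i}|^2\le P_j$. Its capacity is known for $b\le1$ [1]. For $b\ge1$ it has the same capacity region as the classical Gaussian CIFC [4, Sec. III-B].

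Call $(p,k,l)$ *admissible* if $p,l\ge0$, $k\in\mathbb C$, $p+|k|^2\le P_1$ and $l^2\le P_2$. Such a triple describes the inputs
$$X_1=\sqrt p\,\xi_1+k\xi_2,\qquad X_2=l\xi_2.\tag{2}$$
Put $\alpha_1=k+al$, $\alpha_2=bk+l$ and
$$v_1=1+p+|\alpha_1|^2,\quad v_2=1+b^2p+|\alpha_2|^2,\quad c=\sqrt{\tfrac{p}{1+p}},\quad \omega=\sqrt{\tfrac{v_1}{1+p}}.$$
We use the column vector $S$ with entries
$$S_1=\sqrt{1+p}\,\xi_1+c\alpha_1\xi_2,\qquad S_2=\omega\xi_2.$$
Up to scale, $S_1$ is Costa's dirty paper variable [10]. The outputs are $Y_j=g_jS+Z_j$, where
$$g_1=(c,q),\qquad q=\frac{\alpha_1}{(1+p)\omega},\qquad g_2=\Big(bc,\ \frac{\alpha_2-bc^2\alpha_1}{\omega}\Big).$$
Let $D=g_2^*g_2-g_1^*g_1$. Expanding the squares gives $\|S\|^2-|g_1S|^2=|\xi_1|^2+|\xi_2|^2$. Hence, when $\xi_1,\xi_2$ are orthonormal, $S$ has second-moment matrix $K=(I-g_1^*g_1)^{-1}$. Moreover,
$$\|g_1\|^2=1-\frac1{v_1},\qquad \det K=v_1,\qquad \det(I+D)=\frac{v_2}{v_1},\qquad D_{11}=(b^2-1)c^2.\tag{3}$$

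Both Gaussian bounds are expressed through
$$F(t)=\max\{1+\operatorname{tr}(DM):\ 0\preceq M\preceq I,\ M_{11}\le t\},\qquad t\ge0.\tag{4}$$
This function is at least 1, nondecreasing and concave. By compactness it is upper semicontinuous in $(D,t)$, and hence continuous in $t$.

The maximum in (4) is attained at some $M=ww^*$. To see this, note that $M^{1/2}DM^{1/2}$ has at most one positive eigenvalue, so its trace is at most its largest eigenvalue. If $z$ is a corresponding unit eigenvector, then $w=M^{1/2}z$ satisfies $ww^*\preceq M$ and $w^*Dw\ge\operatorname{tr}(DM)$.

## III. Outer and Inner Bounds for the CIFC-CCM

We begin with finite alphabets. Call two inputs *adjacent* if the supports of their cognitive output laws intersect. Let $T$ be the connected component of $X$ in this graph. Then $T$ is a function of $X$ and also a function of $Y_1$.

**Theorem 1. An Outer Bound for the Discrete CIFC-CCM.** *For finite alphabets, every achievable pair satisfies*
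$$R_1\le H(T|X_2)+I(U;Y_1|T),\tag{5a}$$
$$R_1\le I(X_1;Y_2|X_2),\tag{5b}$$
$$R_1+R_2\le I(X;Y_2),\tag{5c}$$
$$R_1+R_2\le I(U,T;Y_1)+I(X;Y_2|U,T),\tag{5d}$$
*for some distribution $P_{U,X}P_{Y_1,Y_2|X}$ with $|\mathcal U|\le|\mathcal X_1||\mathcal X_2|+1$.*

*Proof.* Bounds (5b) and (5c) are proved in [1] for the time-averaged input law. Let $B=(W_1,T^N)$ and $U_i=(B,Y_1^{i-1},Y_{2,i+1}^N)$. Since $W_1$ is independent of $X_2^N$,
$$\begin{aligned}N(R_1-\epsilon_N)&\le I(W_1;T^N)+I(W_1;Y_1^N|T^N)\\&\le H(T^N|X_2^N)+I(W_1;Y_1^N|T^N)\\&\le\sum_i\big[H(T_i|X_{2,i})+I(U_i;Y_{1,i}|T_i)\big].\end{aligned}$$
Next, $H(W_1,W_2)=H(B)+H(W_2|B)$, and receiver 1 recovers $B$. Therefore
$$\begin{aligned}N(R_1+R_2-\epsilon_N)&\le I(B;Y_1^N)+I(X^N;Y_2^N|B)\\
&\le\sum_i\big[I(U_i;Y_{1,i})-I(Y_{2,i+1}^N;Y_{1,i}|B,Y_1^{i-1})\big]\\
&\quad+\sum_i\big[I(X_i;Y_{2,i}|U_i)+I(Y_1^{i-1};Y_{2,i}|B,Y_{2,i+1}^N)\big],\end{aligned}$$
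where $X_i$ is the input pair at time $i$. The second terms of the two sums cancel by the Csiszár sum identity [11].

Take $U=(U_Q,Q)$ with $Q$ uniform on $[1:N]$. The support lemma [11], applied to $P_X$, $H(Y_1|U,T)$ and $H(Y_2|U,T)$, gives the cardinality bound. Compactness then lets $N\to\infty$. ∎

The Gaussian bound uses two known derivative formulas [12, Lem. 1 and Th. 2]. Let a finitely supported real vector $\Theta$ be observed as $\mathsf G\Theta+Z$, with $Z$ independent standard Gaussian noise. Let $\Gamma=\mathsf G^{\mathsf T}\mathsf G$, and let $C$ be the posterior covariance of $\Theta$. Then, in nats,
$$dI(\Theta;\mathsf G\Theta+Z)=\tfrac12\operatorname{tr}(\mathbb E[C]\,d\Gamma),\qquad d\,\mathbb E[C]=-\mathbb E[C\,d\Gamma\,C].\tag{6}$$

The next lemma extends Costa's concavity of entropy power [13] to a path on which one observation fades while another grows. The trace estimate is modeled on Villani's proof [14].

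**Lemma 2. Comparison of Two Outputs.** *Let $(W,A,B)$ be finitely supported, with $A,B\in\mathbb C^N$, and let $Z\sim\mathcal N_{\mathbb C}(0,I)$ be independent of it. Let $m_A,m_B$ be the per-symbol minimum mean square errors of $A,B$ given $(W,A+Z)$. Then, in nats,*
$$h(B+Z|W)-h(A+Z|W)\le N\ln(1+m_B-m_A).$$

*Proof.* With $Z'$ an independent copy of $Z$, put
$$\phi(s)=I\big(A,B;\ \sqrt{1-s}\,A+Z,\ \sqrt s\,B+Z'\,\big|\,W\big).$$
View $\sqrt2(A,B)$ as a vector in $\mathbb R^{4N}$, with posterior covariance $C$ given $W$ and both observations. Let
$$\Omega=C^{1/2}\operatorname{diag}(-I_{2N},I_{2N})\,C^{1/2}.$$
By (6), $\phi'=\frac12\mathbb E\operatorname{tr}\Omega$ and $\phi''=-\frac12\mathbb E\operatorname{tr}(\Omega^2)$ on $(0,1)$.

The matrix $\Omega$ is a difference of two positive semidefinite matrices of rank at most $2N$. It therefore has at most $2N$ eigenvalues of each sign. Applying Cauchy–Schwarz to those with the sign of $\operatorname{tr}\Omega$ gives $(\operatorname{tr}\Omega)^2\le2N\operatorname{tr}(\Omega^2)$. By Jensen's inequality $\phi''\le-(\phi')^2/N$, so $e^{\phi/N}$ is concave.

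By dominated convergence, $\phi$ and $\phi'$ extend continuously to $[0,1]$, with $\phi'(0)=N(m_B-m_A)$. The tangent at 0 gives $e^{(\phi(1)-\phi(0))/N}\le1+m_B-m_A$, which is the claim. ∎

For an admissible triple define
$$\theta(u)=\frac{u}{u+|q|^2(1-u)},\qquad \kappa(u_0)=\frac1{1-u_0}\int_{u_0}^1\theta(u)\,du.$$

**Theorem 3. An Outer Bound for the Gaussian CIFC-CCM.** *The capacity region is contained in the set $\mathcal R_{\rm o}$ of pairs that satisfy, for some admissible triple and some $t\in[0,1]$,*
$$2^{R_1}\le(1+p)(1-c^2t),\tag{7a}$$
$$2^{R_1+R_2}\le v_2,\tag{7b}$$
$$\kappa(u_0)\,2^{R_1+R_2}\le v_1F\Big(\frac t{1-u_0}\Big)\quad\text{for all }u_0\in[0,1).\tag{7c}$$

The proof uses auxiliary receivers, a device developed in [15]. It integrates estimation errors along a path of channels, as is done for broadcast channels in [16].

*Proof.* Fix a code, measure information in nats, and average all second moments over time. Let $l^2$ be the power of $X_2^N$ and $\xi_2^N=X_2^N/l$. Write $X_1^N$ as in (2), with $\xi_1^N$ of unit power and orthogonal to $\xi_2^N$. If $l=0$, take $\xi_2^N=0$ and $k=0$. If $p=0$, take $\xi_1^N=0$.

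The resulting triple is admissible, $\xi_2^N$ is a function of $W_2$, and the second-moment matrix of $S$ is at most $K$. Fano's inequality at receiver 2 gives (7b), up to $\epsilon_N$.

*Step 1: a path of outputs.* For $u\in(0,1]$ let
$$g(u)=(\sqrt u\,c,\ q/\sqrt u),\qquad \tilde Y_u=g(u)S+Z_1,$$
so that $\tilde Y_1=Y_1$. The off-diagonal entries of $g(u)^*g(u)$ do not depend on $u$. Hence
$$J_u:=K^{-1}+g(u)^*g(u)=\operatorname{diag}\Big(\frac{1+up}{1+p},\ \frac1{\theta(u)}\Big).$$
Let $L_u$ and $M_u$ be the time-averaged $2\times2$ error matrices of the conditional-mean estimates of $S$ from $\tilde Y_u^N$ and from $(W_1,\tilde Y_u^N)$, respectively. Comparison with the symbolwise linear estimator designed for $K$ gives
$$0\preceq M_u\preceq L_u\preceq J_u^{-1}.\tag{8}$$

*Step 2: the cognitive rate.* Put $\iota(u)=\frac1NI(W_1;\tilde Y_u^N)$. Given $W_2$, the signal $\tilde Y_u$ is a known shift of $\sqrt{up}\,\xi_1+Z_1$. Thus
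$$\iota(u)\le\tfrac1NI(W_1;\tilde Y_u^N|W_2)\le\ln(1+up).$$
Also $N\iota(u)=I(S^N;\tilde Y_u^N)-I(S^N;\tilde Y_u^N|W_1)$. The first formula of (6), which loses its factor $\frac12$ in complex notation, and (8) give
$$\iota'(u)=c^2(L_u-M_u)_{11}-\frac{|q|^2}{u^2}(L_u-M_u)_{22}\le\frac p{1+up}-c^2(M_u)_{11}.$$
So the function $f(u)=(1+up)e^{-\iota(u)}$ satisfies
$$f(u)\ge1,\qquad m(u):=\frac{f'(u)}{f(u)}\ge c^2(M_u)_{11}.\tag{9}$$

*Step 3: the primary rate.* The power of $\tilde Y_u$ is at most $1+g(u)Kg(u)^*=v_1\det J_u$. Therefore
$$\exp\Big\{\tfrac1N\big[h(\tilde Y_u^N|W_1)-h(Z_1^N)\big]\Big\}\le v_1\det(J_u)\,e^{-\iota(u)}=\frac{v_1f(u)}{(1+p)\theta(u)}.$$
Fano's inequality gives $N(R_2-\epsilon_N)\ln2\le h(Y_2^N|W_1)-h(Z_2^N)$. Apply Lemma 2 with $A=g(u)S^N$ and $B=g_2S^N$. Writing $\gamma=(1+p)2^{R_2-\epsilon_N}/v_1$, we obtain
$$\gamma\,\theta(u)\le f(u)\big[1+\operatorname{tr}\big((D+I-J_u)M_u\big)\big].\tag{10}$$
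If $p=0$, then $\iota=0$, and (10) at $u=1$ gives (7) with $t=1$, up to $\epsilon_N$. Assume from now on that $p>0$.

Let $\eta=1+(1-u)m(u)$. Since $I-J_u\preceq\operatorname{diag}((1-u)c^2,0)$, (8) and (9) give
$$1+\operatorname{tr}((I-J_u)M_u)\le\eta$$
and
$$M_u=M_u^{1/2}J_uM_u^{1/2}+M_u^{1/2}(I-J_u)M_u^{1/2}\preceq\eta I.$$
Using $M_u/\eta$ in (4), the bracket in (10) is at most $\eta F\big(m(u)/(c^2\eta)\big)$.

*Step 4: integration.* Take any $\mu_0,\mu_1>0$ with $F(s)\le\mu_0+\mu_1c^2s$ for all $s\ge0$. Put $r(u)=\mu_1+\mu_0(1-u)$. Step 3 gives $\gamma\theta\le\mu_0f+rf'$, that is,
$$(f/r)'\ge\gamma\,\theta/r^2.$$
Both $\theta$ and $r^{-2}$ are nondecreasing. Chebyshev's integral inequality and $f\ge1$ therefore yield
$$\frac{f(1)}{\mu_1}-\frac1{r(u_0)}\ \ge\ \gamma\,\kappa(u_0)\int_{u_0}^1\frac{du}{r(u)^2}\ =\ \gamma\,\kappa(u_0)\frac{1-u_0}{\mu_1r(u_0)}.$$
Define $t$ by $c^2t=1-1/f(1)$. It lies in $[0,1]$ because $1\le f(1)\le1+p$. The last display becomes
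$$\gamma\,\kappa(u_0)\le f(1)\Big[\mu_0+\mu_1c^2\frac t{1-u_0}\Big].$$
Since $F$ is positive, concave, continuous and nondecreasing, the infimum of the bracket over $(\mu_0,\mu_1)$ is $F(t/(1-u_0))$.

Finally, Fano's inequality at receiver 1 gives $2^{R_1-\epsilon_N}\le e^{\iota(1)}=(1+p)/f(1)$. This is (7a), and multiplying the two bounds gives (7c), in both cases up to vanishing terms. The parameters $(p,k,l,t)$ lie in a compact set. Passing to a convergent subsequence and using the upper semicontinuity of $F$ completes the proof. ∎

No new coding theorem is needed for achievability. We use the following result, in which the broadcast codeword of [2] is set equal to $X_1$.

**Theorem 4. The Rini–Huppert Inner Bound [2, Th. 4.1].** *For any $P_{V,U,X}$, the pairs satisfying the following bounds are achievable:*
$$R_1\le I(U;Y_1|V)-I(U;X_2|V),\tag{11a}$$
$$R_1\le I(X_1;Y_2|V,X_2),\tag{11b}$$
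$$R_1+R_2\le I(X;Y_2),\tag{11c}$$
$$R_1+R_2\le I(U,V;Y_1)+I(X;Y_2|U,V),\tag{11d}$$
$$2R_1+R_2\le I(U,V;Y_1)+I(X;Y_2|V)-I(U;X_2|V).\tag{11e}$$

The theorem extends to Gaussian variables by the usual discretization [11]. Our assignment combines the noisy pre-coding variable of [4] with the primary rate-splitting of [5].

**Corollary 5. Inner Bounds for the Gaussian CIFC-CCM.** *Let $b\ge1$. Fix an admissible triple, $t\in[0,1]$, and $\tau_0,\tau_1\ge0$ with $\tau_0+\tau_1\le1$. The capacity region contains the pairs satisfying*
$$2^{R_1}\le(1+p)(1-\tau_1t-\tau_0c^2),\qquad 2^{R_1+R_2}\le\min\{v_2,\ \tau_1v_1F(t)+\tau_0v_2\},\tag{12}$$
*and the pairs satisfying*
$$2^{R_1}\le(1+p)(1-\tau_0c^2),\qquad 2^{R_1+R_2}\le\min\{v_2,\ v_1(1+\tau_0D_{11})\}.\tag{13}$$

*Proof.* The pair $(0,\log v_2)$ is achievable by cooperative transmission, so assume $R_1>0$. Let $\xi_1,\xi_2,Z_U,Z_V$ be independent $\mathcal N_{\mathbb C}(0,1)$. Regard $\xi_2$ as the input of encoder 2, and the multiplication by $l$ as part of the channel.

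For $\nu\in(0,1]$ and $|\lambda_1|^2+|\lambda_2|^2=1-\tau_0$, put
$$\Lambda=\operatorname{diag}(1,\sqrt\nu),\qquad V=\sqrt{1/\nu-1}\,S_2+Z_V,\qquad U=(\lambda_1,\lambda_2)\Lambda^{-1}S+\sqrt{\tau_0}\,Z_U.$$
The inverse covariance of $\Lambda^{-1}S$ is $I$ given $(V,Y_1)$, and is $G=I+\Lambda D\Lambda$ given $(V,Y_2)$. Hence $\operatorname{Var}(U|V,Y_1)=1$ and
$$I(V;Y_1)+I(X;Y_2|V)=\log(v_1\det G).$$
It follows that the right side of (11d) is $\log\big(v_1\det G\cdot\operatorname{Var}(U|V,Y_2)\big)$. With the best phase for $\lambda_2$, the right sides in (11) are
$$\begin{aligned}\text{(11a)}&=\log\big((1+p)(1-|\lambda_2|^2-\tau_0c^2)\big),\\
\text{(11b)}&=\log(1+b^2p),\qquad \text{(11c)}=\log v_2,\\
\text{(11d)}&=\log\Big(v_1\big[G_{22}|\lambda_1|^2+2|G_{12}\lambda_1\lambda_2|+G_{11}|\lambda_2|^2+\tau_0\det G\big]\Big),\\
\text{(11e)}&=\text{(11a)}+\log(v_1\det G).\end{aligned}$$
Bound (11b) is redundant because $b\ge1$. Since the capacity region is closed, these formulas may also be used at $\nu=0$.

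For (13), take $\nu=0$ and $\lambda_2=0$. Then $G=\operatorname{diag}(1+D_{11},1)$ with $D_{11}\ge0$, and (11e) follows from (11a) and (11d).

For (12), let $w$ attain $F(t)$ and put $\sigma=|w_1|$, so that $\sigma^2\le t$. Write $|w_2|^2=\nu(1-\sigma^2)$ with $\nu\in[0,1]$. If $D_{22}\ge0$, we may increase $|w_2|$ and take $\nu=1$. If $D_{22}<0$, then $\det(I+D)\le1+D_{11}$. In both cases
$$\det G=(1-\nu)(1+D_{11})+\nu\det(I+D)\ge v_2/v_1,$$
so (11e) follows from (11a) and (11c). By the choice of $\nu$,
$$F(t)\le G_{11}\sigma^2+2|G_{12}|\sigma\sqrt{1-\sigma^2}+G_{22}(1-\sigma^2).$$
Take $|\lambda_2|^2=\tau_1\sigma^2$. Then $|\lambda_1|^2\ge\tau_1(1-\sigma^2)$, and the bracket in (11d) is at least $\tau_1F(t)+\tau_0v_2/v_1$. ∎

## IV. Capacity for the Weakly Semi-Deterministic CIFC-CCM

Call a finite-alphabet channel *weakly semi-deterministic* if, whenever $x_2\ne x_2'$, the laws
$$P_{Y_1|X}(\cdot|x_1,x_2)\quad\text{and}\quad P_{Y_1|X}(\cdot|x_1',x_2')$$
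are identical or have disjoint supports, for all $x_1,x_1'$. No condition is placed on pairs of inputs with the same primary symbol, or on $Y_2$.

**Theorem 6. Capacity of the Weakly Semi-Deterministic CIFC-CCM.** *The capacity region of a weakly semi-deterministic channel is the union of the regions (5) over all $P_{U,X}$ with $|\mathcal U|\le|\mathcal X_1||\mathcal X_2|+1$.*

*Proof.* The converse is Theorem 1.

For achievability, we first show that each component has either a single primary symbol or a single cognitive output law. Suppose a component has two primary symbols. Then it contains adjacent inputs $x,x'$ with different primary symbols, and these have the same law $P$. Any input whose output support meets that of $P$ is adjacent to both $x$ and $x'$. Its primary symbol differs from that of at least one of them, so its law is also $P$. By connectedness, the whole component has law $P$.

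Fix $P_{U,X}$. Define $U'=(T,U)$ on components with a single primary symbol, and $U'=(T,\emptyset)$ on the others. On the first kind, $X_2$ is constant given $T$. On the second kind, $Y_1$ is independent of $U$ given $T$. Hence
$$I(U';X_2)=I(T;X_2),\qquad I(U';Y_1)=H(T)+I(U;Y_1|T)=I(U,T;Y_1).$$
Since $U'$ is a function of $(U,T)$, we also have $I(X;Y_2|U')\ge I(X;Y_2|U,T)$.

Apply Theorem 4 with auxiliary variable $U'$ and constant $V$. Bounds (11a)–(11c) equal (5a)–(5c). Bound (11d) is implied by (5d), and (11e) is the sum of (11a) and (11c). ∎

*Remark 7.* If $Y_1$ is deterministic, then $T=Y_1$ and (5a) reads $R_1\le H(Y_1|X_2)$. A constant $U$ makes (5d) redundant, which recovers the capacity theorem of [1]. Theorem 6 also covers every channel in which $Y_1$ determines $X_2$, with arbitrary noise on $X_1$, and channels having components of both kinds. For $|\mathcal X_2|=1$ it gives the capacity region of Körner and Marton [9].

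The outer bound of [1] is not tight on this class. Let $X_2$ be constant, let $Y_2=X_1$ be binary, and let $Y_1$ be $X_1$ erased with probability $1/2$. The capacity region is $2R_1+R_2\le1$, whereas that bound contains $(1/2,1/2)$.

## V. Capacity to Within a Smaller Gap and a Smaller Factor

In this section $b\ge1$, and $(p,k,l,t)$ are parameters for which a given pair satisfies (7). The pairs $(R_1,0)$ and $(0,R_2)$ are then achievable, since $R_1\le\log(1+P_1)$ and $R_2\le\log v_2$. We may therefore assume that both reduced rates below are positive.

By (3), $|q|^2\le1/(1+p)$. Hence
$$\kappa(0)\ge\kappa_p:=\int_0^1\frac{u(1+p)}{1+up}\,du,\qquad c^2\kappa_p=1-\frac{\ln(1+p)}p.\tag{14}$$
The quantity $\kappa_p$ increases with $p$, starting from $1/2$.

**Theorem 8. Capacity to Within 0.322 Bits.** *Let $b\ge1$ and $\delta=\log(5/4)$. For every $(R_1,R_2)\in\mathcal R_{\rm o}$, the pair $\big((R_1-\delta)^+,(R_2-\delta)^+\big)$ is in the capacity region.*

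*Proof.* By (7b), (7c) and (14),
$$\tau_1v_1F(t)+\tau_0v_2\ge(\tau_1\kappa_p+\tau_0)\,2^{R_1+R_2}.$$
In view of (7a) and (12), it suffices to find $\tau_0,\tau_1\ge0$ with $\tau_0+\tau_1\le1$ such that
$$\tau_1\kappa_p+\tau_0=\tfrac{16}{25},\tag{15}$$
$$\tau_1t+\tau_0c^2\le\tfrac15+\tfrac45c^2t.\tag{16}$$

First consider $t=t_*:=c^2\kappa_p$. Under (15), the left side of (16) is $\frac{16}{25}c^2$. By (14), inequality (16) then reduces to
$$\ln(1+p)\le\tfrac9{20}(1+p)-\tfrac15.$$
This holds because $\ln x\le\frac9{20}x-1+\ln\frac{20}9$ for all $x>0$, and $\ln\frac{20}9=0.7985\ldots<\frac45$. So (16) holds at $t_*$ for every choice satisfying (15).

If $t\ge t_*$, take $\tau_1=0$ and $\tau_0=\frac{16}{25}$. The left side of (16) is then constant in $t$ and the right side increases.

If $t<t_*$, take
$$\tau_0=\frac{(\frac{16}{25}-\kappa_p)^+}{1-\kappa_p},\qquad \tau_1=\frac{\frac{16}{25}-\tau_0}{\kappa_p}.$$
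These are nonnegative, sum to at most one and satisfy (15). Since (16) is affine in $t$, it remains to check it at $t=0$, where it reads $\tau_0c^2\le\frac15$.

If $\tau_0>0$, then $\kappa_p<\frac{16}{25}$. This forces $p<2$, because $\kappa_2=0.676\ldots$. Thus $c^2<\frac23$, while $\kappa_p\ge\frac12$ gives $\tau_0\le\frac7{25}$. Hence $\tau_0c^2<\frac{14}{75}<\frac15$. ∎

**Theorem 9. Capacity to Within a Vanishing Gap.** *Let $b\ge1$. For every $(R_1,R_2)\in\mathcal R_{\rm o}$ with $R_1>0$, the pair $\big(R_1,(R_2-\Delta(R_1))^+\big)$ is in the capacity region, where*
$$\Delta(R_1)=-\log\Big(1-\frac{R_1\ln2}{2^{R_1}-1}\Big).$$

*Proof.* Take $\tau_1=c^2$ and $\tau_0=0$ in (12). The bound on $R_1$ coincides with (7a). By (7b), (7c) and (14), the loss in sum rate is at most $-\log\big(1-\ln(1+p)/p\big)$. This decreases in $p$, and (7a) gives $p\ge2^{R_1}-1$. ∎

For example, at any cognitive rate of at least 10 bits/s/Hz, the largest primary rate is determined to within 0.01 bits/s/Hz.

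**Theorem 10. Capacity to Within a Factor 16/9.** *Let $b\ge1$. For every $(R_1,R_2)\in\mathcal R_{\rm o}$, the pair $\frac9{16}(R_1,R_2)$ is in the capacity region.*

*Proof.* Put $\rho=\frac9{16}$, $y=2^{R_1+R_2}-1>0$ and $\tau=1-\rho(1-t)$. The right side of (7a) equals $1+p(1-t)$. Since $1+\rho x\ge(1+x)^\rho$ for $x\ge0$,
$$(1+p)(1-\tau c^2)=1+\rho p(1-t)\ge2^{\rho R_1},\qquad v_2\ge1+\rho y\ge2^{\rho(R_1+R_2)}.$$
Use (12) with $(t,\tau_0,\tau_1)$ replaced by $(0,\tau,1-\tau)$, and (13) with $\tau_0=\tau$. It suffices that one of
$$(1-\tau)v_1F(0)+\tau v_2,\qquad v_1(1+\tau D_{11})$$
be at least $1+\rho y$. Suppose that both are smaller. We derive a contradiction with (7c).

Let $y_0=v_1F(0)-1$ and $y_1=v_1(1+D_{11})-1$. Both are nonnegative. Since $v_2\ge1+y$ and $v_1\ge1$, the supposition gives $\tau<\rho$ and
$$y_0\le\beta_0y,\quad ty_1\le\beta_1y,\qquad\text{where}\quad\beta_0=\frac{\rho-\tau}{1-\tau},\quad\beta_1=\frac{\rho t}\tau.$$
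These coefficients satisfy
$$\beta_0+\beta_1=2-\frac{1-\rho}{\tau(1-\tau)}\le4\rho-2=\tfrac14.\tag{17}$$

Consider the Hermitian form
$$\mathcal Q(w_0,w)=(v_1-1)(|w_0|^2+\|w\|^2)+v_1w^*Dw$$
on $\mathbb C\times\mathbb C^2$. It is positive semidefinite because $v_1\|g_1\|^2=v_1-1$. Let $w$ attain $F(4t/3)$ and put $w_0=\sqrt{1-\|w\|^2}$. Then
$$\mathcal Q(w_0,w)=v_1F(4t/3)-1,\qquad \mathcal Q(0,w_1,0)\le\tfrac43ty_1,\qquad \mathcal Q(w_0,0,w_2)\le y_0.$$
The triangle inequality, Cauchy–Schwarz and (17) give
$$v_1F(4t/3)-1\le y\Big(\sqrt{\tfrac43\beta_1}+\sqrt{\beta_0}\Big)^2\le\tfrac7{12}y.\tag{18}$$

On the other hand, $v_1-1\le y_0\le y/4$. For $u\ge\frac14$ this gives $|q|^2\le1-1/v_1\le uy/(1+uy)$, and hence $\theta(u)(1+y)\ge1+uy$. Averaging over $[\frac14,1]$ yields
$$\kappa(\tfrac14)(1+y)-1\ge\tfrac58y.$$
Since $\frac58>\frac7{12}$, this and (18) contradict (7c) at $u_0=\frac14$. ∎

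*Remark 11.* None of Theorems 8–10 holds with the outer bound of [1] in place of $\mathcal R_{\rm o}$. For $P_2=0$ and $b\ge1$, the channel is a degraded broadcast channel with capacity region
$$R_1\le\log\frac{1+P_1}{1+z},\qquad R_2\le\log(1+b^2z),\qquad z\in[0,P_1].$$
The bound of [1] contains the point $\big(\log(1+P_1),\ \log\frac{1+b^2P_1}{1+P_1}\big)$. As $P_1\to\infty$ and then $b\to\infty$, reaching this point to within $\delta$ bits per user requires $2^\delta-1\ge2^{-\delta}$. That is, $\delta\ge\log\frac{1+\sqrt5}2>0.69$. As $P_1\to0$, reaching it requires a factor that tends to $2-b^{-2}$.

## VI. Conclusion

We extended the semi-deterministic capacity theorem of Rini and Huppert to weakly semi-deterministic channels, whose cognitive output may be noisy. For the Gaussian channel with $b\ge1$, with or without a common cognitive message, we reduced the additive gap from one bit to $\log(5/4)$ bits and the multiplicative gap from 2 to $16/9$. We also obtained a gap that vanishes, uniformly in the gains and powers, as the cognitive rate grows.

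All of these improvements come from new converses matched to the existing coding scheme. We do not claim that the two constants are optimal, and we do not determine the exact Gaussian capacity region.

## References

[1] S. Rini and C. Huppert, "The capacity of the semi-deterministic cognitive interference channel with a common cognitive message and approximate capacity for the Gaussian case," arXiv:1202.0977, 2012.

[2] S. Rini and C. Huppert, "On the capacity of the cognitive interference channel with a common cognitive message," arXiv:1208.3984, 2012.

[3] N. Devroye, P. Mitran, and V. Tarokh, "Achievable rates in cognitive radio channels," *IEEE Trans. Inf. Theory*, 52(5), 2006.

[4] S. Rini, D. Tuninetti, and N. Devroye, "Inner and outer bounds for the Gaussian cognitive interference channel and new capacity results," *IEEE Trans. Inf. Theory*, 58(2), 2012; arXiv:1010.5806.

[5] S. Rini, E. Kurniawan, and A. Goldsmith, "Primary rate-splitting achieves capacity for the Gaussian cognitive interference channel," arXiv:1204.2083, 2012.

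[6] W. Wu, S. Vishwanath, and A. Arapostathis, "Capacity of a class of cognitive radio channels: Interference channels with degraded message sets," *IEEE Trans. Inf. Theory*, 53(11), 2007.

[7] A. Jovičić and P. Viswanath, "Cognitive radio: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, 55(9), 2009.

[8] M. Vaezi and M. Vu, "Superposition coding-based bounds and capacity for the cognitive Z-interference channels," arXiv:1101.1920, 2011.

[9] J. Körner and K. Marton, "General broadcast channels with degraded message sets," *IEEE Trans. Inf. Theory*, 23(1), 1977.

[10] M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 29(3), 1983.

[11] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[12] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 55(8), 2009. Numbering follows arXiv:0903.1945.

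[13] M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, 31(6), 1985.

[14] C. Villani, "A short proof of the 'concavity of entropy power'," *IEEE Trans. Inf. Theory*, 46(4), 2000.

[15] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, 68(2), 2022.

[16] R. Bustin, M. Payaró, D. P. Palomar, and S. Shamai, "On MMSE crossing properties and implications in parallel vector Gaussian channels," *IEEE Trans. Inf. Theory*, 59(2), 2013.
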